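# A COMPLEXITY CLASSIFICATION OF TWO-WAY TRAFFIC ASSIGNMENT WITH POLYNOMIAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of computing an approximate user equilibrium on a network of two-way streets. All streets obey one polynomial cost law, scaled by a free-flow cost and a capacity. We assume that the two directions of an empty street cost the same, and that each cost increases with its own flow and does not decrease with the opposite flow. We also assume that traffic in one direction does not always delay both directions equally. For every such law and every fixed pattern of origin-destination pairs there are three cases. The problem is solvable in polynomial time if the law is monotone, or if the trips have a common origin or a common destination. Otherwise it is CLS-complete if the law has a symmetric Jacobian, and PPAD-complete if it does not. Hardness already holds for traffic in both directions between two opposite corners of a rectangular grid. Every nonmonotone law also admits networks whose equilibrium sets have exponentially many components. For two-way costs of BPR type we give the boundary in closed form.

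*Mathematics Subject Classification.* Primary: 90B20, 90C33; Secondary: 68Q17.

*Key words and phrases.* Variational inequality, asymmetric traffic assignment problem, two-way street, monotonicity, penalty method, PPAD, CLS.

## 1. Introduction

When the travel cost of a link depends on the flows of other links, the user equilibrium of a road network is described by a variational inequality (VI) [21, 7]. The basic example is the two-way street, on which a driver is delayed by oncoming traffic [6]. Methods for this asymmetric traffic assignment problem include simplicial decomposition [16] and projection methods [18]. The general theory can be found in [10].

Chen and Huang [5] combined a power penalty method with column generation, and tested it on a network of two-way streets with the costs

$$
c_a(f)=t_a^0\Big(1+0.5\Big(\frac{f_a+0.5f_{\bar a}}{2K_a}\Big)^4\Big),\tag{1}
$$

where $\bar a$ is the link opposite to $a$. Their motivation was the shortage of fast and accurate methods for the asymmetric problem. They weakened the hypothesis of the penalty method from $\xi$-monotonicity to monotonicity, which they regarded as a reasonable consequence of congestion. One may ask how much further the hypothesis can be weakened, for this method or any other. There is reason to hope for more. Each link interacts with only one other link, all drivers see the same costs, and in (1) the own flow matters more than the opposite flow.

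The closest hardness results use freedom that this model does not have. Klimm and Warode [15] proved PPAD-completeness of Wardrop equilibria for two user classes whose affine costs are chosen separately for each class and each link. Griesbach et al. [13] encode a bimatrix game in the linear travel times of two commodities on parallel links. Anagnostides, Panageas and Yan [3] proved CLS-completeness for network congestion games with atomic players. These results do not say whether a given cost formula such as (1) is tractable.

In this work we answer that question for every polynomial two-way cost law satisfying conditions (A1)–(A3) below, and for every fixed pattern of origin-destination (O-D) pairs. With the tolerance given in binary, the complexity of finding an approximate equilibrium is as follows.

| Cost law | Common origin or common destination | Any other pattern |
|---|---|---|
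| monotone | polynomial time | polynomial time |
| not monotone, symmetric Jacobian | polynomial time | CLS-complete |
| not monotone, asymmetric Jacobian | polynomial time | PPAD-complete |

PPAD-complete problems are as hard as finding Brouwer fixed points, and CLS-complete problems are as hard as finding KKT points of smooth nonconvex programs [11]. Unless these classes are tractable, monotonicity is therefore exactly the condition on the law under which a polynomial-time method for all networks exists. For the costs (1), the problem is polynomial when opposite links have equal capacities, as in the experiments of [5]. It is PPAD-complete when one capacity exceeds the other by 15 percent.

The upper bounds follow easily from known results. Our contribution is the hardness, which needs only two terminals and no one-way streets. We show that a single point at which monotonicity fails allows a network to simulate any affine VI on a box, with the restriction that a symmetric law simulates symmetric VIs.

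Two ingredients are borrowed. Routes that cross in a grid and are kept straight by large constant costs appear in [1, 15, 3]. Linear equations between two commodities were enforced through shared links by Itai [14]. We treat such links as a penalty term and estimate it in the manner of [5, Lemma 2.2]. To these ingredients we add a decomposition of an arbitrary matrix into Jacobians of the given law, and a ring road whose own congestion separates outward from returning traffic.

Section 2 gives the model and the upper bounds. Section 3 proves the simulation theorem and the classification. Section 4 applies them to multiple equilibria and to BPR costs, and Section 5 concludes.

## 2. The traffic assignment problem with two-way streets

### 2.1. The model

**Definition 2.1.** A *law* is a polynomial mapping $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R^2_+\to\mathbb R^2$ with rational coefficients such that

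- **(A1)** $\Gamma(0,0)=(1,1)$, and $\Gamma_1,\Gamma_2$ are nondecreasing in each variable;
- **(A2)** the polynomials $\Gamma_1(x,0)$ and $\Gamma_2(0,y)$ are not constant;
- **(A3)** the polynomials $\Gamma_1(x,0)$ and $\Gamma_2(x,0)$ are not identical.

The law is *monotone* if $(v-v')^T(\Gamma(v)-\Gamma(v'))\ge0$ for all $v,v'\in\mathbb R^2_+$. It is *symmetric* if its Jacobian $\Gamma'$ is symmetric everywhere.

A *$\Gamma$-network* is a connected undirected graph whose edges are called *streets*. A street $e$ has a reference direction, a free-flow cost $t_e>0$ and a capacity $K_e>0$. It consists of a link $a$ in the reference direction and the opposite link $\bar a$, with costs

$$
(c_a(f),c_{\bar a}(f))=t_e\,\Gamma(f_a/K_e,\,f_{\bar a}/K_e).
$$

A *pattern* $W$ is a finite set of ordered pairs of distinct terminals. In an instance, the terminals are placed at distinct nodes, and each $w\in W$ has a demand $d_w\ge0$. The pattern $\{(S,S'),(S',S)\}$ is called a *round trip*. Its two demands may differ.

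Routes are simple paths. For a feasible route flow $h$, let $f$ be the link flow, $C_p$ the cost of route $p$, and $u_w$ the least route cost of the pair $w$. A route is *used* if $h_p>0$.

**Problem 1.** Fix $\Gamma$ and $W$. Given a $\Gamma$-network, demands and a tolerance $\varepsilon\in(0,1)$, all rational and written in binary, find a feasible route flow such that

$$
C_p\le(1+\varepsilon)u_w\quad\text{for every used route }p\text{ of every pair }w .
$$

We denote this problem by $UE(\Gamma,W)$ and call a solution an *$\varepsilon$-equilibrium*. This is the approximation used in [19]. The output is a list of the used routes with their flows.

### 2.2. Upper bounds

**Proposition 1.** *Let $X$ be a nonempty rational polytope, $F$ a polynomial mapping of fixed degree with rational coefficients, and $\nu>0$ a rational number. Consider the problem of finding $x\in X$ whose gap $\max_{x'\in X}(x-x')^TF(x)$ is at most $\nu$.*

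1. *The problem belongs to PPAD.*
2. *It belongs to CLS if $F$ is a gradient.*
3. *It is solvable in polynomial time if $F$ is monotone on $X$.*

Part 1 follows from the PPAD membership of approximate fixed points [9], applied to the projection of $x-F(x)$ onto $X$. Part 2 is the CLS membership of approximate KKT points [11]. Part 3 is obtained by the ellipsoid method in the affine hull of $X$; see [17] and [8, Theorem 2.7].

**Theorem 2.2.** *$UE(\Gamma,W)$ belongs to PPAD, and it belongs to CLS if $\Gamma$ is symmetric. It is solvable in polynomial time if $\Gamma$ is monotone, or if the pairs of $W$ have a common origin or a common destination.*

*Proof.* Let $X$ be the polytope of vectors $x=(x^w)_{w\in W}$, where $x^w$ is a link flow that meets the demand of $w$ and satisfies $0\le x^w_a\le d_w$. Put $f=\sum_wx^w$, and let every block of $F(x)$ be $c(f)$. Then $F$ is monotone if $\Gamma$ is monotone, and is a gradient if $\Gamma$ is symmetric. The gap of $x$ is $c(f)^Tf-\sum_wd_wu_w$.

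Suppose that the gap is at most $\nu^2$, and decompose each $x^w$ into routes and cycles. Put $t_{\min}=\min_et_e$. The cycles carry at most $\nu^2/t_{\min}$ in total, and the routes with $C_p>u_w+\nu$ carry at most $\nu$. Delete the cycles and move the flow of these routes to shortest routes. Each link flow changes by at most $\nu+\nu^2/t_{\min}$. Route costs are at least $t_{\min}$ and have a Lipschitz constant of polynomial bit length. Hence a value of $\nu$ of polynomial bit length gives an $\varepsilon$-equilibrium. Proposition 1 now gives all assertions except the one about $W$.

Suppose that the pairs have a common origin. Replace $\Gamma$ by the monotone law $(\Gamma_1(x,0),\Gamma_2(0,y))$. Compute an $\varepsilon'$-equilibrium, where $\varepsilon'\le\varepsilon$ is so small that $\varepsilon'u_w<t_{\min}$ for all feasible flows. Let $\pi(v)$ be the resulting distance from the origin to $v$. The quantities $c_a+\pi(v)-\pi(v')$, for links $a=(v,v')$, are nonnegative and sum to less than $t_{\min}$ along a used route. Thus $\pi(v')>\pi(v)$ on every used link, and no street is used in both directions.

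Restoring $\Gamma$ therefore leaves the costs of used links unchanged, and by (A1) it does not lower any other cost. So the flow is an $\varepsilon$-equilibrium. For a common destination, use distances to that destination. □

**Remark 1.** The stopping test of [5] bounds

$$
E=\max_{w:\,d_w>0}\ \sum_{p\text{ route of }w}\frac{h_p}{d_w}\cdot\frac{C_p-u_w}{C_p}.
$$

An $\varepsilon$-equilibrium has $E\le\varepsilon$. Conversely, the gap is at most $E\,(\max_pC_p)\sum_wd_w$. By the preceding proof, meeting this test with a tolerance given in binary is polynomially equivalent to Problem 1.

## 3. Simulation of a box constrained VI by a round trip

**Problem 2.** Let $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$ have entries in $[-1,1]$, and let $\eta\in(0,1)$ be rational. Find an *$\eta$-solution*, that is, a vector $z\in[-1,1]^n$ such that

$$
(z_i-y)(Mz+q)_i\le\eta\qquad\text{for all }i\text{ and all }y\in[-1,1].\tag{2}
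$$

Throughout, $s\in\{1,\dots,n\}$ bounds the number of nonzero entries in each row and each column of $M$.

**Proposition 2.**

1. *There is a constant $\eta_0>0$ such that Problem 2 is PPAD-hard for $\eta=\eta_0$ and $s\le3$.*
2. *Problem 2 is CLS-hard for symmetric $M$, with $\eta$ given in binary.*

Part 1 restates Rubinstein's theorem [20] that finding an approximate Nash equilibrium of a polymatrix game of degree three, with two actions per player, is PPAD-hard for some constant error. If player $i$ uses the first action with probability $(1+z_i)/2$, then (2) bounds that player's regret, after a constant rescaling of the payoffs.

Part 2 follows from the CLS-hardness of finding a KKT point of a quadratic polynomial on a box to exponentially small error [12]. Given an $\eta$-solution, move each $z_i$ with $|(Mz+q)_i|>\sqrt\eta$ to the endpoint $-\operatorname{sgn}(Mz+q)_i$. By (2), each move has length at most $\sqrt\eta$. The KKT conditions then hold with error at most $(n+1)\sqrt\eta$.

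For the construction, assume that $\Gamma$ is not monotone, and that $M$ is symmetric if $\Gamma$ is symmetric. Write $\varphi(x)=\Gamma_1(x,0)$. Multiplying both arguments of $\Gamma$ by a positive rational number only rescales the capacities. We may therefore assume that $\varphi'>0$ on $[1,\infty)$. Put

$$
\lambda=\lceil C_0s^3/\eta\rceil,\qquad\delta=\lambda^{-3},
$$

where $C_0$ is a sufficiently large constant depending only on $\Gamma$. The constants in $O(\cdot)$ depend only on $\Gamma$, and not on $C_0$.

### 3.1. The penalty formulation

Two streams of sizes $x$ and $y$ can share a street with $t_e=K_e=1$ in two ways. If they *merge*, that is, both follow the reference direction, their costs are $\Theta(x,y)=(\varphi(x+y),\varphi(x+y))$. If they meet *head-on*, their costs are $\Theta(x,y)=\Gamma(x,y)$.

A *term* is an $n\times n$ matrix

$$
\omega\,U^T\Theta'(b)\,U,\qquad Uz=(\sigma z_i,\tau z_j).\tag{3}
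$$

Here $\Theta$ is one of these two mappings, $\omega>0$ and $b\in(0,\infty)^2$ are rational, and $\sigma,\tau$ are nonzero integers. We allow $i=j$.

**Lemma 3.1.** *In polynomial time, $M$ can be written as a sum of terms such that every index occurs in $O(s)$ terms, every weight $\omega$ is $O(s)$, and $b,\sigma,\tau$ belong to a finite set depending only on $\Gamma$.*

*Proof.* Let $J=\Theta'(b)$. For $i\ne j$, the off-diagonal entries of (3) are $\omega\sigma\tau J_{12}$ at $(i,j)$ and $\omega\sigma\tau J_{21}$ at $(j,i)$. For $i=j$, its only entry that can be nonzero is $\omega(\sigma,\tau)J(\sigma,\tau)^T$ at $(i,i)$.

If $M$ is not symmetric, fix a rational $b>0$ at which $J=\Gamma'(b)$ is not symmetric. For each $i<j$ with $M_{ij}\ne M_{ji}$, subtract the head-on term with $\sigma=1$, $\tau=\pm1$ and

$$
\omega\tau(J_{12}-J_{21})=M_{ij}-M_{ji}.
$$

The remainder is symmetric. Remove its off-diagonal entries with merge terms having $b=(1,1)$, $\sigma=1$ and $\tau=\pm1$. So far all weights are $O(1)$, and what remains is diagonal with entries $O(s)$.

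A positive diagonal entry is a merge term with $i=j$, $b=(1,1)$ and $\sigma=\tau=1$. Since $\Gamma$ is not monotone, there are $b$ and $v$ with $v^T\Gamma'(b)v<0$. By continuity and scaling, we can take $b$ positive and rational, and $v$ with nonzero integer entries. A negative diagonal entry is then a head-on term with $i=j$ and $(\sigma,\tau)=v$. □

We next introduce *lanes*, which will become paths in the network. A lane is either a *row* or a *column*. Each lane $\ell$ has an owner $i(\ell)\in\{1,\dots,n\}$, an integer amplitude $\sigma_\ell\ne0$ and a base flow $b_\ell>0$. The lanes are divided into *groups*.

- Each index $i$ owns one group of two *reference rows* and one group of two *reference columns*. In each of these groups the amplitudes are $+1$ and $-1$, and the base flows are $1$.
- Each term (3) gives a group of rows owned by $i$. It consists of a *main row* with amplitude $\sigma$ and base flow $b_1$, and $|\sigma|$ *auxiliary rows* with amplitude $-\operatorname{sgn}\sigma$ and base flow $\delta$. In the same way, using $\tau$ and $b_2$, the term gives a group of columns owned by $j$.

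In every group $G$ we have $\sum_{\ell\in G}\sigma_\ell=0$ and $n_G:=\sum_{\ell\in G}|\sigma_\ell|=O(1)$.

The following rows and columns *meet*.

- The main row and the main column of a term meet with the mapping $\Theta$ and the weight $\omega$ of that term.
- A row $\ell$ and a column $\ell'$ are *tied*, written $\ell\sim\ell'$ or $\ell'\sim\ell$, if they have the same owner and opposite amplitudes, neither is a main lane, and at least one is a reference lane. Tied lanes merge, with weight $\lambda^2/\varphi'(b_\ell+b_{\ell'})$.

Each index owns $O(s)$ lanes. Each lane has $O(s)$ meetings, of total weight $O(s\lambda^2)$, and there are $O(ns)$ meetings in all.

Lane $\ell$ will carry a flow close to $b_\ell+\delta\zeta_\ell$, where $\zeta$ belongs to

$$
Z=\Big\{\zeta:\ \zeta_\ell\ge-|\sigma_\ell|\text{ for all }\ell,\quad\sum_{\ell\in G}\zeta_\ell=0\text{ for all }G\Big\}.
$$

Let $A$ be the matrix, indexed by lanes, that has the block $\omega\Theta'(b)$ on the two main lanes of each term and is zero elsewhere. Let $\hat q_\ell=q_i$ if $\ell$ is the reference row of $i$ with amplitude $+1$, and let $\hat q_\ell=0$ on all other lanes. Define $B$ by $(Bz)_\ell=\sigma_\ell z_{i(\ell)}$. By Lemma 3.1,

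$$
B^TAB=M,\qquad B^T\hat q=q.\tag{4}
$$

The linearized lane costs are

$$
L_\ell(\zeta)=(A\zeta+\hat q)_\ell+\lambda^2\sum_{\ell'\sim\ell}(\zeta_\ell+\zeta_{\ell'}).\tag{5}
$$

The last sum is a penalty term that drives $\zeta$ towards the range of $B$.

**Lemma 3.2.** *Suppose that $\zeta\in Z$ satisfies*

$$
L_\ell(\zeta)\le L_{\ell'}(\zeta)+O(s/\lambda)\tag{6}
$$

*whenever $\ell,\ell'$ belong to the same group and $\zeta_\ell>-|\sigma_\ell|$. Let $z_i$ be the value of $\zeta$ on the reference row of $i$ with amplitude $+1$. Then $z$ is an $\eta$-solution.*

*Proof.* The definition of $Z$ gives $z\in[-1,1]^n$ and $\|\zeta\|_\infty=O(1)$. Fix $i$ and $y\in[-1,1]$. On a group $G$, the vectors $(\zeta_\ell+|\sigma_\ell|)$ and $(\sigma_\ell y+|\sigma_\ell|)$ are nonnegative and have the same sum $n_G$. Hence (6) gives

$$
\sum_{\ell\in G}(\zeta_\ell-\sigma_\ell y)L_\ell(\zeta)\le O(s/\lambda).
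$$

Add these inequalities over the groups owned by $i$. Tied lanes have the same owner and opposite amplitudes, so $y$ cancels from the penalty term. Counting each tie once, we obtain

$$
\lambda^2\sum_{\text{ties of }i}(\zeta_\ell+\zeta_{\ell'})^2+\sum_{i(\ell)=i}(\zeta_\ell-\sigma_\ell y)(A\zeta+\hat q)_\ell\le O(s^2/\lambda).\tag{7}
$$

Each row of $A$ has at most two nonzero entries, of size $O(s)$. The second sum is therefore $O(s^2)$ in absolute value. It follows that $\zeta_\ell+\zeta_{\ell'}=O(s/\lambda)$ for every tie of every index.

We have $\zeta_\ell=(Bz)_\ell$ on the reference rows. The ties carry this equality, with error $O(s/\lambda)$, to the reference columns and then to all auxiliary lanes. The equations $\sum_{\ell\in G}\zeta_\ell=0$ carry it to the main lanes. Thus $\|\zeta-Bz\|_\infty=O(s/\lambda)$.

Now drop the first sum in (7) and replace $\zeta$ by $Bz$ in the second. The replacement changes the second sum by $O(s^3/\lambda)$. By (4),

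$$
(z_i-y)(Mz+q)_i\le O(s^3/\lambda),
$$

which is at most $\eta$ when $C_0$ is large. □

### 3.2. The core network

We realize the lanes in a network with four terminals $o_1,o_1',o_2,o_2'$, called the *core*. Each lane receives a label in $\{1,\dots,N\}$, and certain row-column pairs receive a *site*. There are two layouts.

- **Planar layout.** Every row-column pair has a site. The rows are labelled consecutively, group by group, with a main row first in its group. The columns are labelled in the same way. Here $N=O(ns)$, and we put $Q=2\sum_\ell b_\ell$.
- **Sparse layout.** Only pairs that meet have a site. Lanes that meet a common lane receive different labels. Greedy colouring gives $N=O(s^2)$, and we put $Q=1+4\max_\ell b_\ell$.

Let $\Omega$ be one plus the largest total weight of the meetings of a lane, and set

$$
H=\max_{j=1,2}\Gamma_j(Q,Q),\quad\mu=\frac1{32\,\Omega H},\quad\gamma=\mu\delta^2,\quad T=\frac N{\delta^2},\quad u^*=T\varphi(1).
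$$

The core has the following parts. All streets other than shared streets have their reference direction along the intended direction of travel.

*Sites.* The site of two lanes that do not meet is a single node. The site of a meeting of weight $\omega$ is a *shared street*, with free-flow cost $\mu\omega$ and capacity $1$. The row traverses it in the reference direction. The column traverses it in the same direction for a merge, and in the opposite direction for a head-on meeting. Different sites are disjoint.

*Connectors.* Each lane starts at its own *entrance* node and visits its sites in increasing order of the label of the other lane. Rows end at $o_1'$ and columns at $o_2'$. Along a lane, give the entrance the position $-N$, each site the label of the other lane, and the end the position $2N$. Consecutive stops are joined by a *connector* whose free-flow cost is the difference of their positions. On the last connector of lane $\ell$ we add

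$$
\tfrac1{32}+\mu(\delta\hat q_\ell-\beta_\ell)\tag{8}
$$

to the free-flow cost. Here $\beta_\ell$ is the sum, over the meetings of $\ell$, of the component of $\omega\Theta$ paid by $\ell$ at the base flows. Since $0\le\beta_\ell\le(\Omega-1)H$, the number (8) lies in $[0,1/16]$.

*Forks.* Each group has a *fork* node, joined to each entrance of the group by a connector of free-flow cost $1$.

*Feeders.* Put $m_v=\delta n_G$ if $v$ is the fork of $G$, and $m_v=b_\ell-\delta|\sigma_\ell|$ if $v$ is the entrance of $\ell$. Thus $m_v=0$ for auxiliary entrances, $m_v>0$ otherwise, and $\sum_vm_v=\sum_\ell b_\ell$. Whenever $m_v>0$, a *feeder* with free-flow cost $T$ and capacity $m_v$ leads to $v$. It starts at $o_1$ for rows and at $o_2$ for columns.

*Bypasses.* In the sparse layout only, each entrance is joined to the end of its lane by a *bypass* of free-flow cost $3N+1/2$.

Connectors and bypasses receive a large common capacity, independent of $q$. It is chosen so that their costs exceed their free-flow costs by at most $\gamma$ in total whenever all link flows are at most $2\sum_\ell b_\ell$. Under that condition,

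$$
\text{a lane costs at most }3N+\tfrac18\text{ if every shared link carries at most }Q.\tag{9}
$$

Indeed, (8) contributes at most $1/16$, the shared streets at most $1/32$, and $\gamma\le1/32$.

Call a flow in the core *balanced* if it is a sum of flows on simple paths from $o_1$ to $o_1'$ and from $o_2$ to $o_2'$, every such path costs at least $u^*-\gamma$, and every used path costs at most $u^*+\gamma$.

Let $a_i^+$ and $a_i^-$ be the links from the fork of the reference rows of $i$ to the entrances of the rows with amplitudes $+1$ and $-1$, respectively.

**Lemma 3.3.** *For every balanced flow, the formula*

$$
z_i=\frac{f_{a_i^+}-f_{a_i^-}}{f_{a_i^+}+f_{a_i^-}},\qquad i=1,\dots,n,\tag{10}
$$

*is well defined and gives an $\eta$-solution.*

*Proof.* **Step 1. The flow is bounded.** Let $r_vm_v$ be the flow in the reference direction on the feeder of $v$. If $r_v>0$, this link lies on a used path. So in all cases

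$$
T\varphi(r_v)\le u^*+1.\tag{11}
$$

Since $T$ is large, $r_v\le2$. Every path begins with a feeder, and hence the total flow is at most $2\sum_\ell b_\ell$.

It follows that from every entrance the end of its lane can be reached at cost at most $3N+5/8$. In the planar layout this follows from (9), and in the sparse layout we can take the bypass.

**Step 2. Used paths do not change lanes.** We treat paths from $o_1$ to $o_1'$. The other case follows by exchanging rows and columns. Assign a position to every node other than $o_1$:

- row forks have position $-N-1$, row entrances $-N$, and $o_1'$ has position $2N$;
- the nodes of a site have as position the label of its column;
- column forks, column entrances, $o_2$ and $o_2'$ have position $1$.

The *excess* of a link is its cost minus the increase in position along it. Shared links have nonnegative excess, and so do row connectors and row bypasses in their reference direction. Call these links *regular*.

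Every other link not incident with $o_1$ has excess at least $1$. Indeed, the first and last connectors of a column cost at least $N$ and change the position by at most $N-1$. All remaining links cost at least $1$ and do not increase the position.

A simple path from $o_1$ starts with a feeder and does not return to $o_1$. By Step 1, this feeder has a continuation of total excess at most $5/8$. Since the flow is balanced, the continuation of a used path has total excess at most $5/8+2\gamma<1$. It therefore consists of regular links. Each site belongs to only one row, so after reaching an entrance the path follows either that row or its bypass.

In the sparse layout, lane $\ell$ of group $G$ now carries at most $2(b_\ell+\delta n_G)$. Thus every shared link carries at most $Q$, and (9) applies in this layout too. A bypass costs at least $3/8>2\gamma$ more than its lane, so no bypass is used.

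**Step 3. The feeders carry almost their nominal flows.** A feeder followed by a lane, through a fork connector if necessary, forms a path of cost at least $u^*-\gamma$. No feeder is used backwards, so (9) gives $T\varphi(r_v)\ge u^*-3N-3$. Together with (11), this yields $\varphi(r_v)-\varphi(1)=O(\delta^2)$. As $\varphi$ is increasing and $\varphi'(1)>0$,

$$
r_v=1+O(\delta^2).
$$

In particular, every fork receives positive flow.

**Step 4. Linearization.** For $\ell\in G$, let $\pi_\ell$ be the fraction of the flow at the fork of $G$ that takes lane $\ell$. Put $\zeta_\ell=n_G\pi_\ell-|\sigma_\ell|$. Then $\zeta\in Z$, and by Step 3 the flow on lane $\ell$ is

$$
b_\ell+\delta\zeta_\ell+O(\delta^2).
$$

Expand the costs of the shared streets at the base flows. Their constant parts cancel the term $-\mu\beta_\ell$ in (8). By the choice of the weights, lane $\ell$ costs

$$
3N+\tfrac1{32}+\mu\delta L_\ell(\zeta)+O(\mu\Omega\delta^2).
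$$

If $\pi_\ell>0$, the path through the fork and $\ell$ is used. It costs at most $2\gamma$ more than the path through the same fork and any other lane $\ell'\in G$. Dividing by $\mu\delta$ gives

$$
L_\ell(\zeta)\le L_{\ell'}(\zeta)+O(\Omega\delta).
$$

Since $\Omega\delta=O(s/\lambda)$, this is (6). The vector $z$ of Lemma 3.2 is exactly (10). □

### 3.3. The ring road

We now enclose the core in a network with only two terminals. Outward traffic must use the rows and returning traffic the columns, although every street is open to both. A heavy returning flow on a ring road will create the required difference between the two directions.

Put $g(x)=(\Gamma_2(x,0),\Gamma_1(x,0))$. By (A1) and (A3), the ratio of its components is a nonconstant rational function. Hence there are rational $x_1,x_2\ge1$ such that $g(x_1)$ and $g(x_2)$ are linearly independent. Let $\mathcal C$ be the open cone of their positive combinations. Fix a rational $\alpha\in\mathcal C$ with $\alpha_1,\alpha_2\ge2$, and an integer $\kappa>0$ such that

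$$
\kappa\alpha-(\alpha_1,0)\in\mathcal C,\qquad\kappa\alpha-(0,\alpha_2)\in\mathcal C .
$$

With a sufficiently large constant $C_1$ depending only on $\Gamma$, put

$$
\varepsilon=\frac{\gamma}{C_1u^*},\qquad\Delta=\frac1\varepsilon\Big(1+C_1u^*\sum_{e\text{ in the core}}K_e\Big).\tag{12}
$$

Add six nodes, and assign to them the vectors

$$
\psi(S')=-\psi(S)=\kappa\alpha,\qquad\psi(O_1')=-\psi(O_1)=(\alpha_1,0),\qquad\psi(O_2)=-\psi(O_2')=(0,\alpha_2).
$$

The *ring road* consists of the two halves $S,O_1,O_2,S'$ and $S,O_2',O_1',S'$, each with three sections. On each section, the increment of $\psi$ towards $S'$ lies in $\mathcal C$. Write it as $y_1g(x_1)+y_2g(x_2)$ with $y_1,y_2>0$. The section consists of two streets in series, with free-flow costs $u^*y_j$, capacities $\Delta^2/x_j$, and reference direction towards $S$.

For $i=1,2$, join $O_i$ to $o_i$ and $o_i'$ to $O_i'$ by *ramps* of free-flow cost $u^*(\alpha_i-\frac12)$ and capacity $\Delta$. Pair 1 is $(S,S')$, with demand $\Delta$. Pair 2 is $(S',S)$, with demand $2\Delta^2$. Denote the resulting network by $\mathcal N$.

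**Lemma 3.4.** *Every $\varepsilon$-equilibrium of $\mathcal N$ induces a balanced flow in the core.*

*Proof.* The constants in this proof do not depend on $C_1$.

**Step 1. Little traffic enters the core.** Every link carries at most $3\Delta^2$, so each half of the ring costs $O(u^*)$ in either direction. Hence every used route costs $O(u^*)$.

By (A1) and (A2), $x=O(\Gamma_1(x,y))$ and $y=O(\Gamma_2(x,y))$ on $\mathbb R_+^2$. Thus a street with $t_e\ge1$ carries $O(u^*K_e)$. A route that takes a ramp must cross the core, and in doing so uses such a street. By (12), these routes carry at most $\varepsilon\Delta$ in total.

Consequently each ramp costs its free-flow cost plus $O(\varepsilon u^*)$. Moreover, each pair has a used route that is a half of the ring.

**Step 2. The costs on the ring are determined.** Let $r_1\Delta^2\ge r_2\Delta^2$ be the flows of pair 2 on the two routes that avoid the core. Then $2-\varepsilon\le r_1+r_2\le2$. All other routes together carry at most $2\Delta\le2\varepsilon\Delta^2$.

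Both halves have the total increment $2\kappa\alpha=Y_1g(x_1)+Y_2g(x_2)$, where $Y_1,Y_2>0$ are uniquely determined. So the half with flow $r_j\Delta^2$ costs $u^*(\chi(r_j)+O(\varepsilon))$ towards $S$, where

$$
\chi(r)=Y_1\varphi(x_1r)+Y_2\varphi(x_2r).
$$

Since $r_1>0$, the equilibrium condition gives $\chi(r_1)-\chi(r_2)=O(\varepsilon)$. The function $\chi$ is increasing and $\chi'(1)>0$. Hence $r_1,r_2=1+O(\varepsilon)$.

By the definition of $g$, a section with increment $(\xi_1,\xi_2)$ therefore costs $u^*\xi_1$ towards $S'$ and $u^*\xi_2$ towards $S$, up to errors $O(\varepsilon u^*)$. Each pair uses a half of the ring, so the least route cost of pair $i$ is

$$
u_i=2\kappa\alpha_iu^*+O(\varepsilon u^*).\tag{13}
$$

**Step 3. Each pair crosses the core between its own terminals.** Every route splits at the six ring nodes into at most five pieces. A piece is either a section or a *passage*, which consists of a ramp, a simple path in the core and another ramp.

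The *progress* of a piece is the increase of $u^*\psi_1$ for pair 1, and the decrease of $u^*\psi_2$ for pair 2. Its *reduced cost* is its cost minus its progress. By (13), every route has total reduced cost at least $-O(\varepsilon u^*)$, and every used route has total reduced cost at most $O(\varepsilon u^*)$. For pair $i$ there are three kinds of pieces.

- A section has reduced cost at least $-O(\varepsilon u^*)$, by Step 2. Its reduced cost is $O(\varepsilon u^*)$ in absolute value if it is traversed towards the destination.
- A passage from $O_i$ to $O_i'$ whose core path costs $c$ has reduced cost $c-u^*+O(\varepsilon u^*)$. Two sections, both traversed towards the destination, complete it to a route. Hence $c\ge u^*-O(\varepsilon u^*)$ for every core path from $o_i$ to $o_i'$.
- Every other passage has reduced cost at least $u^*$. If its ramps have different indices, it costs at least $u^*(\alpha_1+\alpha_2-1)$ and makes progress at most $u^*\alpha_i$. Otherwise it costs at least $3u^*$ and makes no positive progress.

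A used route therefore contains no piece of the third kind, and its core path, if it has one, costs at most $u^*+O(\varepsilon u^*)$. For large $C_1$, all these errors are at most $\gamma$. □

### 3.4. The main results

**Theorem 3.5.** *Let $\Gamma$ be a nonmonotone law. Let $(M,q,\eta)$ be an instance of Problem 2, with $M$ symmetric if $\Gamma$ is symmetric. In polynomial time one can construct a $\Gamma$-network with a round trip, a tolerance $\varepsilon$, and links $a_i^\pm$, such that (10) maps every $\varepsilon$-equilibrium to an $\eta$-solution. Either of the following can be arranged.*

1. *The network has $O(ns)$ streets, and $1/\varepsilon$ is bounded by a polynomial in $s/\eta$.*
2. *The network is a rectangular grid, the terminals are opposite corners, and $1/\varepsilon$ is bounded by a polynomial in $n/\eta$.*

*The polynomials depend only on $\Gamma$. The vector $q$ enters only through $n$ free-flow costs, which are affine functions of $q$.*

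*Proof.* All data of $\mathcal N$ have polynomial bit length, and $q$ occurs only in (8). By (12),

$$
1/\varepsilon=O(\Omega HN\delta^{-4}).
$$

In the sparse layout, $H=O(1)$ and $N=O(s^2)$. So Lemmas 3.3 and 3.4 prove part 1. In the planar layout, $H$ and $N$ are bounded by polynomials in $n$. It remains to transfer this layout to a grid.

First, $\mathcal N$ is planar. Draw the rows from west to east and the columns from south to north. A shared street is obtained by splitting a crossing into two nodes, each of which keeps two adjacent arms. The pairs of arms are west-south and east-north for a merge, and west-north and east-south for a head-on meeting. Within a group, feeders lead only to the fork and to the first or last lane, so they can be drawn without crossings. The terminals of the core lie on its outer face in the order $o_1,o_2,o_1',o_2'$, which is also their order along the ring. Thus $\mathcal N$ remains planar when the edge $SS'$ is added. It is then 2-connected, because every street lies on a route from $S$ to $S'$.

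Such a graph has a visibility representation with integer coordinates of linear size, computable in polynomial time [22]. In this representation the nodes are disjoint horizontal segments, with $S$ alone at the lowest level and $S'$ alone at the highest. Each street is a vertical segment that joins the segments of its ends and meets no other node segment. Take the enclosing grid, and extend $S$ and $S'$ to its bottom and top sides. Place the terminals at the bottom left and top right corners.

On each vertical segment, give one grid edge the data and reference direction of the street that it represents. Call the remaining edges of all segments *light*, and all other grid edges *heavy*. Give the light edges a capacity equal to the total demand, and free-flow costs so small that all light links together never cost more than $\varepsilon/2$.

As in Lemma 3.4, the routes along the ring give a bound $\bar u=O(u^*)$ on the cost of a used route, for any tolerance below $1$. Give the heavy edges capacity $1$ and free-flow cost $2\bar u$, so that they are never used.

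Consider an $\varepsilon/(2\bar u)$-equilibrium of the grid. Contract the light edges. A used route becomes a walk in $\mathcal N$ that repeats no street, and whose cost exceeds the least route cost in $\mathcal N$ by at most $\varepsilon$. The shared streets are pairwise disjoint, and all other streets of $\mathcal N$ have free-flow cost at least $1$ when $C_0$ is large. So every cycle costs at least $1$, and the walk is a simple path. Since the least route costs are at least $1$, we have obtained an $\varepsilon$-equilibrium of $\mathcal N$. Lemmas 3.3 and 3.4 now prove part 2, with tolerance $\varepsilon/(2\bar u)$. □

**Theorem 3.6.** *Let $\Gamma$ be a law and $W$ a pattern. If $\Gamma$ is monotone, or the pairs of $W$ have a common origin or a common destination, then $UE(\Gamma,W)$ is solvable in polynomial time. In every other case the following hold.*

1. *If $\Gamma$ is symmetric, then $UE(\Gamma,W)$ is CLS-complete.*
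2. *If $\Gamma$ is not symmetric, then $UE(\Gamma,W)$ is PPAD-complete. It remains so for a fixed tolerance $\varepsilon_0>0$ depending only on $\Gamma$.*

*For the round trip, with the tolerance as part of the input, both completeness results hold on rectangular grids with the terminals at opposite corners. In case 2, a tolerance inverse polynomial in the size of the grid suffices.*

*Proof.* The upper bounds are Theorem 2.2. For the round trip, all hardness assertions follow from Proposition 2 and Theorem 3.5. In particular, $s\le3$ and $\eta=\eta_0$ give a fixed tolerance in part 1 of that theorem.

Now let $W$ have neither a common origin nor a common destination. The bipartite graph joining origins to destinations is not a star, so it has two disjoint edges. That is, $W$ contains pairs $(v_1,v_1')$ and $(v_2,v_2')$ with $v_1\ne v_2$ and $v_1'\ne v_2'$. The sets $\{v_1,v_2'\}$ and $\{v_1',v_2\}$ are then disjoint.

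Attach the terminals of the first set to $S$ as leaves, and all other terminals to $S'$ as leaves. Use streets with free-flow cost $1$ and capacity equal to the total demand. Give the two pairs the demands of the round trip, and all other pairs demand zero. The leaves add the same amount $O(1)$ to every route of a pair. So the reduction remains valid after the tolerance is divided by a constant. □

**Remark 2.** Condition (A3) cannot simply be omitted. Suppose that $\Gamma_1=\Gamma_2$, as in the nonmonotone example $\Gamma_1=\Gamma_2=1+x^2+y^2$. For a round trip with positive demands in the ratio $r$, let the returning flow be $r$ times the reversed outward flow. The problem then reduces to a single O-D pair with the costs $\Gamma(x+ry,y+rx)$. It is solved in polynomial time by Theorem 2.2, whose proof does not use (A3).

## 4. Applications in the asymmetric traffic assignment problem

### 4.1. Multiple equilibria

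The same boundary governs the shape of the set of exact equilibria. This statement involves no complexity assumption.

**Theorem 4.1.** *If the law $\Gamma$ is monotone, the equilibrium link flows of every $\Gamma$-network form a convex set. Otherwise, for every $n$ there is a $\Gamma$-network with a round trip and $O(n)$ streets whose set of equilibrium link flows has at least $2^n$ connected components.*

*Proof.* The first assertion is the convexity of the solution set of a continuous monotone VI [10].

For the second, apply part 1 of Theorem 3.5 with $M=-I/2$, $\eta=1/10$ and $q=tv$, where $v\in\{-1,1\}^n$ and $t\in[0,1]$. For an equilibrium, put $x_i=v_iz_i$. Taking $y=-v_i$ in (2) gives

$$
(1+x_i)(t-x_i/2)\le1/10 .
$$

This excludes $x_i=-1/2$ for every $t$, and forces $x_i<-1/2$ when $t=1$.

We use Browder's theorem [4]. For a continuous family of self-maps of a compact convex set in Euclidean space, indexed by $t\in[0,1]$, it gives a connected set of pairs $(t,h)$, with $h$ a fixed point at $t$, that meets both $t=0$ and $t=1$. Apply it to the projection of $h-C(h)$ onto the polytope of feasible route flows. The fixed points are the equilibria, and (10) is continuous on them. Hence at $t=0$ there is an equilibrium with $v_iz_i<-1/2$ for all $i$.

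The network with $t=0$ is the same for all $v$, and none of its equilibria has $|z_i|=1/2$ for any $i$. The $2^n$ equilibria just found therefore lie in different components. □

### 4.2. Costs of BPR type

Consider the law

$$
\Gamma_1(x,y)=1+\beta(x+\theta y)^k,\qquad\Gamma_2(x,y)=1+\beta\Big(\frac{y+\theta x}{\rho}\Big)^k.\tag{14}
$$

Here $k\ge1$ is an integer, and $\beta>0$, $0<\theta<1$ and $\rho\ge1$ are rational. The number $\theta$ is the weight of the opposite flow, and $\rho$ is the ratio of the capacities of the two directions. Conditions (A1)–(A3) hold.

**Theorem 4.2.** *Let $\Gamma$ be given by (14), and let $W$ have neither a common origin nor a common destination. If*

$$
\rho^k\theta^{3-k}\le\big(1+\sqrt{1-\theta^2}\big)^2,\tag{15}
$$

*then $\Gamma$ is monotone and $UE(\Gamma,W)$ is solvable in polynomial time. Otherwise $\Gamma$ is not monotone and $UE(\Gamma,W)$ is PPAD-complete.*

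*Proof.* At a point $(x,y)>0$, the Jacobian is a positive multiple of

$$
\begin{pmatrix}R&\theta R\\\theta&1\end{pmatrix},\qquad R=\rho^k\Big(\frac{x+\theta y}{y+\theta x}\Big)^{k-1}.
$$

Its symmetric part is positive semidefinite if and only if $\theta^2(1+R)^2\le4R$. This is equivalent to

$$
\max\{R,1/R\}\le\theta^{-2}\big(1+\sqrt{1-\theta^2}\big)^2 .
$$

The supremum of the left side is $\rho^k\theta^{1-k}$. Thus (15) is equivalent to monotonicity. If it fails, then $R\ne1$ somewhere, so $\Gamma$ is not symmetric. Theorem 3.6 completes the proof. □

For the standard exponent $k=4$, condition (15) reads $\rho\le\rho^*(\theta)$, where $\rho^*(\theta)^4=\theta(1+\sqrt{1-\theta^2})^2$. Table 1 lists some values. A value below $1$ means that even equal capacities give a hard problem.

**Table 1.** The critical capacity ratio for $k=4$

| $\theta$ | 0.1 | 0.25 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 |
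|---|---|---|---|---|---|---|---|
| $\rho^*(\theta)$ | 0.794 | 0.992 | 1.035 | 1.101 | 1.149 | 1.181 | 1.196 |

For the patterns in Theorem 4.2, we obtain the following special cases.

- The costs (1), with equal free-flow costs on opposite links, have $k=4$ and $\theta=1/2$. The problem is polynomial for $\rho^4\le(7+4\sqrt3)/8$ and PPAD-complete for every larger $\rho$, including $\rho=1.15$.
- With $k=4$ and $\rho\ge6/5$, the problem is PPAD-complete for every $\theta\in(0,1)$. Indeed, the maximum of $\rho^*(\theta)^4$ is $25\sqrt5/27<(6/5)^4$.
- With equal capacities, the problem is polynomial for all $\theta$ if $k\le3$. A similar degree bound is known for uniqueness in atomic routing games [2]. If $k\ge4$, the problem is PPAD-complete for all sufficiently small $\theta>0$. For $k=4$, (15) fails exactly when $1+\theta^3>2\sqrt\theta$, that is, for $\theta<0.2587\ldots$

**Remark 3.** At positive flows, the Jacobian of (14) is always strictly diagonally dominant by rows. Thus dominance of the own flow does not prevent PPAD-hardness or multiple equilibria. With quartic costs and equal capacities, it is the weak interactions that are hard, although the problem with $\theta=0$ is a convex program.

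## 5. Conclusions

We have classified two-way traffic assignment for every polynomial law satisfying (A1)–(A3) and every fixed pattern of O-D pairs. Unless the trips have a common origin or a common destination, any failure of monotonicity makes the problem CLS-complete or PPAD-complete. The monotonicity hypothesis reached in [5] therefore cannot be replaced by a weaker condition on the law in a polynomial-time guarantee for all networks, unless every problem in CLS can be solved in polynomial time.

These are worst-case results. Our networks have widely varying free-flow costs and capacities. The fixed tolerance in Theorem 3.6 is very small, and it is obtained on networks that need not be planar. We do not know whether a fixed tolerance is hard on grids.

## References

[1] H. Ackermann, H. Röglin and B. Vöcking, On the impact of combinatorial structure on congestion games, *Journal of the ACM*, 55 (2008), Art. 25.

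[2] E. Altman, T. Başar, T. Jiménez and N. Shimkin, Competitive routing in networks with polynomial costs, *IEEE Transactions on Automatic Control*, 47 (2002), 92–96.

[3] I. Anagnostides, I. Panageas and J. Yan, The complexity of Nash equilibrium in network congestion and coordination games, arXiv:2609.33225, 2026.

[4] F. E. Browder, On continuity of fixed points under deformations of continuous mappings, *Summa Brasiliensis Mathematicae*, 4 (1960), 183–191.

[5] M. Chen and C. Huang, A power penalty method for a class of linearly constrained variational inequality, *Journal of Industrial and Management Optimization*, 14 (2018), 1381–1396.

[6] S. Dafermos, An extended traffic assignment model with applications to two-way traffic, *Transportation Science*, 5 (1971), 366–389.

[7] S. Dafermos, Traffic equilibrium and variational inequalities, *Transportation Science*, 14 (1980), 42–54.

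[8] C. Daskalakis, G. Farina and B. H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.

[9] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM Journal on Computing*, 39 (2010), 2531–2597.

[10] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[11] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, *Journal of the ACM*, 70 (2023), Art. 7.

[12] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of STOC 2024*; arXiv:2311.13738.

[13] S. M. Griesbach, T. Harks, M. Klimm, M. Markl and P. Warode, Carbon pricing in traffic networks, arXiv:2508.09280, 2025.

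[14] A. Itai, Two-commodity flow, *Journal of the ACM*, 25 (1978), 596–611.

[15] M. Klimm and P. Warode, Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians, *Proceedings of SODA 2020*; arXiv:1811.08354.

[16] S. Lawphongpanich and D. Hearn, Simplicial decomposition of the asymmetric traffic assignment problem, *Transportation Research Part B*, 18 (1984), 123–133.

[17] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 35 (2010), 52–78.

[18] B. Panicucci, M. Pappalardo and M. Passacantando, A path-based double projection method for solving the asymmetric traffic network equilibrium problem, *Optimization Letters*, 1 (2007), 171–185.

[19] T. Roughgarden and É. Tardos, How bad is selfish routing?, *Journal of the ACM*, 49 (2002), 236–259.

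[20] A. Rubinstein, Inapproximability of Nash equilibrium, *SIAM Journal on Computing*, 47 (2018), 917–959.

[21] M. J. Smith, The existence, uniqueness and stability of traffic equilibria, *Transportation Research Part B*, 13 (1979), 295–304.

[22] R. Tamassia and I. G. Tollis, A unified approach to visibility representations of planar graphs, *Discrete & Computational Geometry*, 1 (1986), 321–341.
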